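# Denoising Cannot Beat Projection: Tight Stationarity Bounds for Diffusion-Based Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. recently showed that a diffusion denoiser can replace the projection in projected gradient descent, with an $O(1/\sqrt T)$ stationarity rate on convex and manifold supports. A denoiser appears to offer more than a projection, because each call averages over the whole data distribution at a noise level chosen by the caller. We prove that this does not help in the worst case. We allow randomized algorithms to evaluate the exact denoiser, its Jacobian–vector products, and the exact projection, at arbitrary points and noise levels and in parallel batches. For an $L$-smooth objective that varies by at most $\Delta$ on a convex support, finding an $\varepsilon$-stationary point takes $\Omega(L\Delta/\varepsilon^2)$ rounds. On manifolds, for objectives with Hessian between $\mu I$ and $LI$, the complexity is $\Theta((L-\mu)\Delta/\varepsilon^2)$. Both lower bounds hold for a known quadratic objective and a data density exponentially close to uniform. The proof uses a power-sum inequality to show that a tiny random change of the density masks the global information in exact denoiser replies.

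## 1 Introduction

A pretrained diffusion model can serve as an implicit description of a feasible set $\mathcal X$. Several methods use such a model to minimize an objective $f$ over $\mathcal X$ at inference time [1, 2, 3]. Their main cost is evaluating the denoiser, while $f$ is often an explicit quadratic tracking cost.

Zhang, Zhang, Zardini, Amin and Ozdaglar [1] analyze Denoising-Corrected Gradient guidance (DCG),
$$x_{t-1}=(1-\epsilon)x_t+\epsilon\,\widehat\pi_{\sigma_t}\big(x_t-\eta\nabla f(x_t)\big),$$
where $\widehat\pi_\sigma$ is the exact posterior-mean denoiser. They show that $\widehat\pi_\sigma$ is close to the projection at small noise. From this they derive an $O(1/\sqrt T)$ stationarity rate on compact convex sets and compact manifolds.

That analysis treats the difference between denoising and projection as an error, but the difference also carries information. At large noise the denoiser returns approximately the mean of the data. At any positive noise it is an analytic function that determines the entire distribution. An algorithm might combine replies at nearby points and noise levels, cancel their dominant terms, and learn about distant parts of $\mathcal X$.

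Existing lower bounds do not exclude this. Those for optimization hide a region that a derivative or projection oracle does not see [4, 5], whereas an exact denoiser sees every region. The diffusion sampling bounds in [6, 7, 8] hide information in the permitted score error, and here that error is zero.

We therefore ask: *can any use of an exact denoiser, across all noise levels, reach stationarity faster than using it as a projection?* In the dimension-free worst case, the answer is no.

**Contributions.** First, we prove an $\Omega(L\Delta/\varepsilon^2)$ lower bound on convex supports. It applies to randomized algorithms with parallel queries and Jacobian–vector products. Theorem 3 of [1] is therefore optimal up to a constant factor.

Second, we show that the complexity on manifolds is $\Theta((L-\mu)\Delta/\varepsilon^2)$. This determines how far Theorem 4 of [1] can be improved: its curvature term can be removed and $L$ can be replaced by $L-\mu$, but nothing more is possible. The lower bound holds for a strongly convex quadratic on the boundary of a convex body.

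Third, we develop a way to hide information from an exact denoiser. One random perturbation of the density, drawn before the algorithm starts, works for all query locations and noise levels.

**Table 1.** Bounds for finding an $\varepsilon$-stationary point. Here $G$ bounds $\|\nabla f\|$ and $r_{\mathcal M}$ is the local radius used in [1].

| Source | Geometry | Oracle | Algorithms | Bound |
|---|---|---|---|---|
| [1] | Convex | Denoiser | DCG | $O(L\Delta/\varepsilon^2)$ |
| [1] | Manifold | Denoiser | DCG | $O((L+G/r_{\mathcal M})\Delta/\varepsilon^2)$ |
| [5] | Convex | Projection | Deterministic, sequential | $\Omega(L\Delta/\varepsilon^2)$ |
| Theorem 1 | Convex | Denoiser and projection | Randomized, parallel | $\Omega(L\Delta/\varepsilon^2)$ |
| Theorems 2, 3 | Manifold | Denoiser and projection | Randomized, parallel | $\Theta((L-\mu)\Delta/\varepsilon^2)$ |

**Limitations.** The dimension of our instances is a large polynomial in the batch size and $L\Delta/\varepsilon^2$. In particular, we do not treat a full Jacobian as a single query. The densities are exponentially close to uniform, but not exactly uniform. We do not address the geometric rates in [1] for strongly convex objectives on convex sets.

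## 2 Preliminaries

**Stationarity over the data support.** Let $\mathcal X\subset\mathbb R^n$ be a compact convex set or a compact $C^2$ submanifold, and suppose $\max_{\mathcal X}f-\min_{\mathcal X}f\le\Delta$. With $N_{\mathcal X}(x)$ the normal cone, define
$$\mathcal S(x):=\operatorname{dist}\big(-\nabla f(x),N_{\mathcal X}(x)\big).$$
A point $x\in\mathcal X$ is *$\varepsilon$-stationary* if $\mathcal S(x)\le\varepsilon$. On a manifold, $\mathcal S$ is the norm of the Riemannian gradient.

**Exact denoising.** For a data law $\nu$ with support $\mathcal X$ and $\sigma>0$,
$$\widehat\pi_\sigma(z)=\frac{\int x\,k_{z,\sigma}\,d\nu}{\int k_{z,\sigma}\,d\nu},\qquad k_{z,\sigma}(x):=\exp\Big(\frac{\langle z,x\rangle-\|x\|^2/2}{\sigma^2}\Big).$$
Its Jacobian is the posterior covariance divided by $\sigma^2$. We let $\widehat\pi_0(z)$ be the nearest point of $\mathcal X$, with ties broken lexicographically.

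We call $\nu$ *nearly uniform* if it has a $C^2$ density $\vartheta$ with respect to volume on $\mathcal X$ and $\max\vartheta/\min\vartheta\le1+e^{-\sqrt n/3}$. Such laws satisfy the data assumptions of [1].

**Algorithms.** An algorithm is measurable, may be randomized, and knows $f$. In each round it submits up to $Q$ queries $(z,\sigma,\xi)\in\mathbb R^n\times[0,\infty)\times\mathbb R^n$. For each, it receives $\widehat\pi_\sigma(z)$ and, if $\sigma>0$, the product $D\widehat\pi_\sigma(z)\xi$. All replies are exact. It finally outputs up to $Q$ points, and it *succeeds* if one of them is within distance $\varepsilon/L$ of an $\varepsilon$-stationary point.

This model contains DCG with any schedule, the discrete method of [2], and the fixed-score method of [3]. The guarantees in [1] concern projected iterates and, on convex sets, the gradient mapping. With stepsize $1/L$ in that mapping, two further rounds of projections turn them into the criterion above at accuracy $2\varepsilon$.

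## 3 The Hard Instances

The supports are small perturbations of an ellipsoid. The perturbation is a variant of the chain function of Carmon et al. [4]. Hamaguchi et al. [5] previously perturbed a ball by that chain to obtain their projection lower bound.

**The chain.** Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Gamma:=2+\arctan$. For $1\le t\le T$ and $\zeta\in\mathbb R^T$, with $\zeta_0:=1$, put
$$F_t(\zeta):=\sum_{i=1}^t\big[\Psi(\zeta_{i-1})\Gamma(\zeta_i)-\Psi(-\zeta_{i-1})\Gamma(-\zeta_i)\big].$$
Each coordinate appears in at most two summands. Hence $|F_t|\le C_0T$, $\|\nabla F_t\|_\infty\le C_0$ and $\|\nabla^2F_t\|\le C_0$ for an absolute constant $C_0\ge1$.

**The supports.** Fix $\gamma\in(1,2]$ and $m\ge8T$. Write $x=(s,y,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^N$, so that $n=2m+N$. Let $U=[u_1,\dots,u_T]\in\mathbb R^{m\times T}$ have orthonormal columns. Define
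$$q(x):=\gamma\|s\|^2+\|y\|^2+\|w\|^2,\qquad G_t(y):=\frac{10}{R^2}F_t(RU^\top y),$$
$$H_t(s,y):=\delta\big(s_1+\chi(s_1)G_t(y)\big),\qquad \ell_t:=q-H_t,$$
where $\chi(s_1):=\Psi(2s_1)+\Psi(-2s_1)$ and $R:=B\sqrt T$. The absolute constant $B\ge100$ is chosen so that the value and the gradient of $\chi G_t$ have norm at most $1/10$. The Hessian of $\chi G_t$ is then bounded by an absolute constant $C_1\ge10C_0$, and we set
$$\delta:=\frac{\gamma-1}{160C_1},\qquad\varepsilon_0:=\frac{\delta}{2R}.$$

We treat two settings together.

- **Manifold:** $\mathcal X_t:=\{\ell_t=1\}$, with objective $q$.
- **Convex:** $\mathcal X_t:=\{\ell_t\le1,\ s_1\ge1/8\}$, with objective $-q$.

The function $\ell_t$ is smooth and strongly convex, and $\{\ell_t\le3/2\}\subset\{\|x\|<2\}$. Let $\mathrm{vol}_t$ be surface measure or Lebesgue measure on $\mathcal X_t$, respectively. The true support is $\mathcal X_T$, and the sets with $t<T$ are its truncations.

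**Lemma 1 (Stationarity requires the last direction).** *In both settings, every $x\in\mathcal X_T$ with $|u_T^\top y|<1/R$ satisfies $\mathcal S(x)>\varepsilon_0$.*

**The density.** Write $p:=(s,y)$ and $v:=\|w\|^2$. With $r:=2m+4$ and independent standard Gaussians $Z_k,Z_k'$, define
$$g(p,v):=\sum_{k\in\mathbb Z^{2m+1}}\frac{Z_k\cos\big(\frac\pi5\langle k,(p,v)\rangle\big)+Z_k'\sin\big(\frac\pi5\langle k,(p,v)\rangle\big)}{(1+\|k\|_\infty)^{r}}.$$
The data law is proportional to
$$\big(1+e^{-\sqrt N}g\big)\,d\mathrm{vol}_T.\tag{1}$$

From now on, $P$ denotes $(m/(\gamma-1))^C$ for an absolute constant $C$ that may increase from line to line. It never depends on $N$, on $U$, or on the queries.

## 4 Locality Analysis: Exact Denoisers

We show that an algorithm that has not found $u_t$ cannot distinguish $\mathcal X_T$ from $\mathcal X_t$. Proofs for this section and the previous one appear in Appendices B and C.

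Call a subspace $E\subset\mathbb R^m$, with orthogonal projector $\Pi_E$, *$t$-admissible* if
$$u_1,\dots,u_{t-1}\in E,\qquad\|\Pi_Eu_j\|\le\frac1{8R}\quad(t\le j\le T).$$

**Lemma 2 (Projections agree).** *If the $y$-block of $z$ lies in a $t$-admissible subspace, then $z$ has the same nearest points in $\mathcal X_T$ and in $\mathcal X_t$.*

At positive noise the replies need not agree. We must also control linear combinations of replies, in which the main terms may cancel. The relevant test functions are
$$\phi(x)=\sum_{i=1}^I\big(c_i+\langle b_i,x\rangle\big)\,e^{\langle\theta_i,x\rangle-a_i\|x\|^2},\qquad a_i\ge0.\tag{2}$$
Let $\mathsf s(\phi)$ be the standard deviation of $\int\phi g\,d\mathrm{vol}_t$.

**Lemma 3 (The density masks the hidden geometry).** *Suppose $I\le m/8$ and the $y$-blocks of all the $\theta_i$ lie in one $t$-admissible subspace. If $N\ge P$, then every bounded measurable function $\varphi$ of $(p,v)$ satisfies*
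$$\Big|\int\phi\varphi\,d\mathrm{vol}_T-\int\phi\varphi\,d\mathrm{vol}_t\Big|\le e^{-N/P}\,\sup|\varphi|\;\mathsf s(\phi).$$
*The same holds for locally uniform limits of such $\phi$.*

The lemma assumes nothing about the size or separation of the parameters in (2). The proof treats $\|x\|^2$ as an independent coordinate, which turns Gaussians of different widths into pure exponentials. A power-sum inequality bounds the radial average of $\phi$ at a hidden point by its values at points with smaller $\|x\|$ and larger $\|w\|$. Those points carry exponentially more volume, so the fluctuation of $g$ there dominates.

It follows that each round reveals at most one new direction.

**Lemma 4 (One direction per round).** *Let $m=\lceil10^4R^2T^3Q\rceil$ and $N\ge P$. In either setting, for every algorithm with batch size $Q$ and fewer than $T$ rounds, there are $U$ and $g$ with the following properties. The law (1) is nearly uniform, and with probability at least $9/10$ no output is within distance $\varepsilon_0$ of an $\varepsilon_0$-stationary point.*

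## 5 Complexity Analysis: Convex Constraint Setting

Rescaling Lemma 4 gives the lower bounds. Below, $c,C>0$ are absolute constants. The theorems are proved in Appendix D.

**Theorem 1 (Lower bound on convex supports).** *Let $L,\Delta>0$, $0<\varepsilon^2\le cL\Delta$ and $Q\ge1$. There are a dimension $n\le(QL\Delta/\varepsilon^2)^C$ and an explicit $L$-smooth quadratic $f$ on $\mathbb R^n$ such that the following holds. For every algorithm with batch size $Q$ and at most*
$$cL\Delta/\varepsilon^2$$
*rounds, there is a nearly uniform law on a convex body, over which $f$ varies by at most $\Delta$, on which the algorithm succeeds with probability at most $1/10$.*

**Comparison with prior convex theory.** From a feasible start at small noise, Theorem 3 of [1] with $\eta=1/L$ and $\epsilon=1/2$ requires $O(L\Delta/\varepsilon^2)$ calls. DCG is thus optimal even among methods that use batches and Jacobian–vector products.

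The closest lower bound is that of Hamaguchi et al. [5], who obtain the same order for deterministic sequential algorithms with a projection oracle. Their model is the case of ours with $\sigma=0$, $Q=1$ and no randomness. Their proof keeps earlier replies exactly unchanged while the hidden part of the set is rotated. Positive-noise replies generally change under such a rotation, which is why Lemma 3 is needed.

## 6 Complexity Analysis: Riemannian Manifold Setting

On any support, a single projection minimizes an isotropic quadratic $\frac L2\|x-x_{\rm tgt}\|^2$. On a manifold, any fixed gap between the Hessian eigenvalues already forces the rate $\varepsilon^{-2}$.

**Theorem 2 (Lower bound on manifolds).** *Let $0<\mu<L$, $\Delta>0$, $0<\varepsilon^2\le c(L-\mu)\Delta$ and $Q\ge1$. There are a dimension $n\le(QL\Delta/\varepsilon^2)^C$ and an explicit quadratic $f$ with $\mu I\preceq\nabla^2f\preceq LI$ such that the following holds. For every algorithm with batch size $Q$ and at most*
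$$c(L-\mu)\Delta/\varepsilon^2$$
*rounds, there is a nearly uniform law on a smooth compact convex hypersurface, over which $f$ varies by at most $\Delta$, on which the algorithm succeeds with probability at most $1/10$.*

An unrelaxed DCG step attains this bound. Let $\eta:=1/(2L-\mu)$, and let $\xi_0,\xi_1,\dots$ be independent and uniform in the ball of radius $\varepsilon/10$. Set
$$x^0:=\widehat\pi_\sigma(\xi_0),\qquad x^k:=\widehat\pi_\sigma\big(x^{k-1}-\eta\nabla f(x^{k-1})+\eta\xi_k\big).\tag{3}$$
The perturbations serve only to avoid points with several nearest neighbors.

**Theorem 3 (Matching upper bound).** *Let $\nu$ be any law with support $\mathcal X$ as in Section 2. Let $f\in C^2(\mathbb R^n)$ satisfy $\mu I\preceq\nabla^2f\preceq LI$, where $L>\max\{\mu,0\}$. Run (3) for $\lceil18(L-\mu)\Delta/\varepsilon^2\rceil$ steps and output the endpoint of the shortest step. For $\sigma=0$ the output is $\varepsilon$-stationary. For $\sigma>0$ the success probability tends to one as $\sigma\downarrow0$.*

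**Comparison with prior Riemannian theory.** From a start on the manifold at small noise, Theorem 4 of [1] requires $O((L+G/r_{\mathcal M})\Delta/\varepsilon^2)$ calls. The principal curvatures of our hard instances are comparable to the inverse diameter, so $G/r_{\mathcal M}=O(L)$ on them. The bound in [1] is therefore tight for this geometry whenever $L\ge2\mu$. Theorem 2 also shows that the Jacobian–vector products used in [2] cannot improve the worst-case rate.

## 7 Conclusion

For finding stationary points in high dimension, an exact denoiser at all noise levels has the same worst-case complexity as a projection. A faster guarantee must use further structure, such as low dimension or bounds on higher derivatives of the support. Whether the lower bounds hold for exactly uniform data remains open.

## Appendix A. Related Works

**Denoisers as projections.** This interpretation is developed in [9] and used for constrained optimization in [1, 2]. Theorem 3 follows the standard descent argument for projected gradient on closed sets, as in [10]. We include it to show that Theorem 2 is sharp.

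**Oracle lower bounds.** The chain comes from [4], and its use as a boundary perturbation appears in [5]. Hiding directions from parallel randomized algorithms by drawing them at random is standard [4, 11, 12].

**Score oracles.** The bounds in [6, 7, 8] concern sampling under a promised score accuracy. In [8] the actual replies can be exact, but the sampler must still allow for errors. The sampling question for scores known to be exact, raised in [8], is not settled here.

**Analytic tools.** Lemma 6 adapts the proof of Turán's first main theorem [13] by counting sign changes instead of terms. Lemma 7 uses the classical treatment of adaptive linear information under Gaussian priors [15]. The new step is Lemma 3, which makes these tools applicable to exact denoisers.

## Appendix B. Geometry of the Hard Instances

### B.1 Proof of Lemma 1

Write $H=H_T$ and $\ell=\ell_T$, and let $\mathbf e_1$ be the coordinate vector of $s_1$. We have $\|\nabla H/\delta-\mathbf e_1\|\le0.1$.

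Suppose $\ell(x)=1$. Then $q(x)\ge0.9$. Since $\|\nabla q\|^2\ge4q$, also $\|\nabla\ell\|\ge1.5$. Let $\Pi_x$ project onto $\nabla\ell(x)^\perp$. For some $|\omega|\le\delta$,
$$\Pi_x\nabla q=\Pi_x\nabla H=\nabla H-\omega\nabla\ell=(1+\omega)\delta\,V,\qquad V:=\nabla H/\delta-\omega'\nabla q,$$
where $\omega'=\omega/((1+\omega)\delta)$ satisfies $|\omega'|\le2$. We show that $\|V\|\ge1/R$.

*Case $|s_1|\ge1/2$.* Put $\zeta=RU^\top y$ and let $j\ge1$ be the first index with $|\zeta_j|<1$. Every term of $\partial_jF_T$ is nonnegative and $|\zeta_{j-1}|\ge1$, so $\partial_jF_T(\zeta)\ge\Gamma'(\zeta_j)\ge1/2$. The component of $V$ along $u_j$ is at least $5/R-4/R=1/R$.

*Case $|s_1|<1/2$.* The first coordinate of $\nabla q/2$ has square at most $1$. The remaining coordinates have squared norm at least $q-\gamma s_1^2\ge0.4$. Thus $\operatorname{dist}(\mathbf e_1,\mathbb R\nabla q)^2\ge0.4/1.4>1/4$, and $\|V\|\ge0.4\ge1/R$.

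Hence $\|\Pi_x\nabla q\|>\varepsilon_0$, which proves the manifold case.

In the convex case, the normal cone is generated by $\nabla\ell$ when $\ell=1$ and by $-\mathbf e_1$ when $s_1=1/8$. If $\ell(x)<1$, then $\mathcal S(x)\ge2\gamma s_1\ge1/4$. If $\ell(x)=1$ and $s_1>1/8$, then $\mathcal S(x)\ge\|\Pi_x\nabla q\|$. If both constraints are active, then $\Pi_x\nabla q=\delta\,\Pi_x\mathbf e_1$, so
$$\mathcal S(x)\ge\min_{h\ge0}\|\Pi_x(\nabla q+h\mathbf e_1)\|=\|\Pi_x\nabla q\|.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Fix a $t$-admissible $E$. Put $y^\perp:=y-\Pi_Ey$, $\tau:=\|y^\perp\|^2$ and $\rho:=1/(4R)$. We first record where the two supports can differ.

**Lemma 5.** *Let $\|x\|\le2$.*

*(a) If $\tau\le\rho^2$ or $|s_1|\le1/4$, then $H_T(s,y)=H_t(s,y)$.*

*(b) If $\tau\ge\rho^2$, then for $k\in\{t,T\}$ and $\varsigma\in[0,1]$,*
$$\big|H_k(s,\Pi_Ey+\varsigma y^\perp)-H_t(s,\Pi_Ey)\big|\le(\gamma-1)\tau/32.$$

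*Proof.* For $j\ge t$ we have $R|u_j^\top y|\le\frac14+R\sqrt\tau$. If $\tau\le\rho^2$, this is at most $\frac12$, so the summands of $F_T$ with $i>t$ vanish. If $|s_1|\le1/4$, then $\chi(s_1)=0$. This proves (a).

The same estimate shows that $G_T=G_t$ near $\Pi_Ey$. Their gradient there is $(10/R)\sum_{j\le t}(\partial_jF_t)u_j$, and $y^\perp$ is orthogonal to $u_1,\dots,u_{t-1}$. By Taylor's theorem, the difference in (b) is at most
$$\delta\big(10C_0\sqrt\tau/R+C_1\tau/2\big)\le5\delta C_1\tau=(\gamma-1)\tau/32.\qquad\blacksquare$$

To prove Lemma 2, let $k\in\{t,T\}$ and let $x\in\mathcal X_k$ have $\tau\ge\rho^2$. Choose a unit vector $e_s$ in the $s$-block orthogonal to $s$, $\mathbf e_1$ and $z$. Define $\alpha>0$ by
$$\gamma\alpha^2=\tau+H_k(s,\Pi_Ey)-H_k(s,y).$$
By Lemma 5, this is possible and $\alpha^2<\tau$. The point $x'=(s+\alpha e_s,\Pi_Ey,w)$ has the same values of $\ell_k$, $s_1$ and $\langle z,\cdot\rangle$ as $x$, and has smaller norm. It therefore lies in $\mathcal X_k$ and is closer to $z$.

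So all nearest points, in either set, have $\tau<\rho^2$. The two sets coincide in that region. $\blacksquare$

## Appendix C. Locality Analysis for Exact Denoisers

### C.1 Preliminary estimates

We build $\Psi$ and all bump functions from $e^{-1/x}$. Their $k$-th derivatives at unit scale are then at most $(Ck)^{2k}$. Multivariate bumps are products of univariate ones. Since $r=O(m)$, the Leibniz and Faà di Bruno formulas show that a bound $e^P$ on derivatives of order at most $r$ is preserved by a fixed number of products, compositions, and rescalings by factors at most $P$.

There are at most $e^P(1+j)^{2m}$ frequencies with $\|k\|_\infty=j$. Minkowski's inequality therefore gives
$$\mathbb E\|g\|_{C^2}^2\le e^P.\tag{4}$$

Let $\Theta$ be a smooth function of $(p,v)$ with compact support in $(-5,5)^{2m+1}$. Then
$$\Big|\int\phi\,\Theta\,d\mathrm{vol}_t\Big|\le e^P\|\Theta\|_{C^r}\,\mathsf s(\phi).\tag{5}$$
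To see this, put $\phi_k:=\int\phi\,e^{\mathrm i\frac\pi5\langle k,(p,v)\rangle}d\mathrm{vol}_t$. Then $\mathsf s(\phi)^2=\sum_k(1+\|k\|_\infty)^{-2r}|\phi_k|^2$. Expand $\Theta$ in its Fourier series and apply Cauchy–Schwarz and Parseval.

Finally, Lebesgue measure in $w$ pushes forward to $c_Nv^{N/2-1}dv$, where $c_N>0$ depends only on $N$.

### C.2 Proof of Lemma 3

**Step 1: Lifting.** Let $\bar\phi(p,v)$ be the average of $\phi$ over $\|w\|^2=v$. Both measures are invariant under rotations of $w$. We may thus replace $\phi$ by $\bar\phi$ in any integral against a function of $(p,v)$.

Let $\mathsf B(\kappa)$ be the average of $e^{\sqrt\kappa\,w_1}$ over the unit sphere of $\mathbb R^N$. It is an entire power series in $\kappa$ with positive coefficients. Let $\theta_i',b_i'$ be the $p$-blocks of $\theta_i,b_i$, and let $\kappa_i$ be the squared norm of the $w$-block of $\theta_i$. Then
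$$\bar\phi(p,v)=\Phi(p,\|p\|^2+v,v),$$
where, for suitable real $d_i$,
$$\Phi(p,\Lambda,v):=\sum_{i=1}^Ie^{\langle\theta_i',p\rangle-a_i\Lambda}\Big[\big(c_i+\langle b_i',p\rangle\big)\mathsf B(\kappa_iv)+d_i\kappa_iv\,\mathsf B'(\kappa_iv)\Big].$$
The last term arises by differentiating $\mathsf B(\kappa_iv)$ in the $w$-block of $\theta_i$, along the $w$-block of $b_i$.

We regard $\Lambda$ as a free variable and use two facts.

**(F1)** For fixed $v$, $\Phi$ is a locally uniform limit of linear combinations of at most $2I$ real exponentials in $(p,\Lambda)$. This follows by writing each linear factor as a limit of difference quotients.

**(F2)** Any linear combination of the functions $\mathsf B(\kappa_iv)$ and $\kappa_iv\,\mathsf B'(\kappa_iv)$ is an entire power series in $v$ whose coefficients change sign at most $2I<m$ times.

For (F2), the coefficient of $v^k$ with $k\ge1$ is a positive multiple of an expression $\sum_{\kappa_i>0}(A_i+D_ik)\kappa_i^k$. As a function of real $k$, such an expression either vanishes identically or has at most $2I-1$ zeros [14, Part V, Problem 75]. The coefficient of $v^0$ adds at most one sign change.

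**Step 2: Values of $\Phi$ at deep points.** Let $e_s$ and $e_y$ be unit vectors in the $s$- and $y$-blocks, orthogonal to all $\theta_i'$, all $b_i'$, $\mathbf e_1$ and $u_1,\dots,u_T$. Let $W\subset\mathbb R^{2m}$ be their orthogonal complement. Neither $\Phi$ nor $H_t$ varies along $e_s$ or $e_y$.

For $p=(s,y)\in W$ and $\alpha,\beta,v>0$, consider the points $(s+\alpha e_s,\,y+\beta e_y,\,w)$ with $\|w\|^2=v$. They have squared norm $\Lambda$ and level $\ell_t=\ell$ exactly when
$$\alpha^2=\frac{\ell+H_t(p)-\Lambda}{\gamma-1}-\|s\|^2,\qquad\beta^2=\Lambda-\|p\|^2-v-\alpha^2.\tag{6}$$
Thus $(p,\Lambda,v,\ell)$ are coordinates on this region, up to rotations of $w$. In these coordinates $\bar\phi=\Phi(p,\Lambda,v)$, and Lebesgue measure becomes
$$\frac{c_Nv^{N/2-1}}{4(\gamma-1)\alpha\beta}\,dp\,d\Lambda\,dv\,d\ell.\tag{7}$$
By the coarea formula, surface measure on $\{\ell_t=1\}$ is obtained by replacing $d\ell$ with the factor $\|\nabla\ell_t\|$.

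Put $\lambda:=\rho^2/32$. Call $(p_*,\Lambda_*,v_*)\in W\times\mathbb R^2$ *deep* if $v_*\ge\lambda$ and both right-hand sides in (6) are at least $\lambda$ at $\ell=1$. In the convex case, also require $s_1\ge1/4$. We claim that every deep point satisfies
$$c_Nv_*^{N/2-1}\,|\Phi(p_*,\Lambda_*,v_*)|\le e^PN^r\,\mathsf s(\phi).\tag{8}$$

A deep point has $\|p_*\|\le2$ and $v_*\le4$. Choose $\lambda'=1/P\le1/16$ so that changing each of $p,\Lambda,v,\ell$ by at most $\lambda'$ keeps both expressions in (6) at least $\lambda/2$. Let $\psi_1$ be an even bump density on $W\times\mathbb R$ supported in the ball of radius $\lambda'/m$. Let $\psi_2$ be a bump density supported in $(0,\lambda'/(8m))$.

By Jensen's inequality, convolution with $\psi_1$ multiplies each real exponential by a number at least $1$. By (F1) and Lemma 6 with $J=m$ and $M=0$, there is $j\in\{1,\dots,m\}$ with
$$|\Phi(p_*,\Lambda_*,v_*)|\le2^m\,\big|(\psi_1^{*j}*\Phi)(p_*,\Lambda_*,v_*)\big|.$$
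The convolved function satisfies (F2) in $v$. Averaging it over $v\mapsto ve^h$ with $h\sim\psi_2$ multiplies $v^k$ by $\int e^{kh}\psi_2(h)\,dh$. These multipliers increase with $k$ and start at $1$. A second application of Lemma 6 gives $j'\in\{1,\dots,m\}$ with
$$|\Phi(p_*,\Lambda_*,v_*)|\le4^m\Big|\int\Phi\psi\,dp\,d\Lambda\,dv\Big|,\tag{9}$$
where
$$\psi(p,\Lambda,v):=\psi_1^{*j}(p-p_*,\Lambda-\Lambda_*)\;\frac{\psi_2^{*j'}(\log(v/v_*))}{v}.$$
On the support of $\psi$, each variable is within $\lambda'$ of its starred value, and $v\ge v_*$. Convolution with a probability density does not increase derivative bounds, so $\|\psi\|_{C^r}\le e^P$.

On the coordinate region define
$$\Theta:=4(\gamma-1)\alpha\beta\;\psi(p,\Lambda,v)\,(v_*/v)^{N/2-1}\,\omega,$$
and set $\Theta=0$ elsewhere. The factor $\omega$ depends on the setting.

- In the convex case, $\omega$ is a bump density in $\ell$ supported in $(1-\lambda',1)$.
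- In the manifold case, $\omega=\omega_0(\ell)/\|\nabla\ell_t\|$, where $\omega_0$ is a bump supported in $(1-\lambda',1+\lambda')$ with $\omega_0(1)=1$.

On the support of $\Theta$ we have $\alpha^2,\beta^2\ge\lambda/2$, $\|x\|<2$ and $\|\nabla\ell_t\|^2\ge4v\ge4\lambda$. In the convex case we also have $s_1>1/8$ there. Hence $\Theta$ is a smooth function to which (5) applies. Since $v\ge v_*\ge\lambda$, the derivatives of $(v_*/v)^{N/2-1}$ of order at most $r$ are bounded by $e^PN^r$. Therefore $\|\Theta\|_{C^r}\le e^PN^r$.

By (7), in both settings,
$$\int\phi\,\Theta\,d\mathrm{vol}_t=c_Nv_*^{N/2-1}\int\Phi\psi\,dp\,d\Lambda\,dv.$$
Together with (5) and (9), this proves (8).

**Step 3: Moving from a hidden point to a deep point.** By Lemma 5(a), the signed measure $\mathrm{vol}_T-\mathrm{vol}_t$ is concentrated on points $x=(s,y,w)$ such that:

- $\|x\|\le2$, $v_0:=\|w\|^2>0$ and $\tau\ge\rho^2=32\lambda$;
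- $q(x)-1$ lies between $H_t(s,y)$ and $H_T(s,y)$, endpoints included;
- in the convex case, $s_1\ge1/4$.

Fix such a point, and put $\Lambda_0:=\|x\|^2$ and $p_\varsigma:=(s,\Pi_Ey+\varsigma y^\perp)$. Choose $e_s,e_y$ as in Step 2 and also orthogonal to $s$, $\Pi_Ey$ and $y^\perp$. This is possible because $2I+T+2<m$. Then $p_\varsigma\in W$. We make three moves.

*(i) Shrink $y^\perp$.* The $y$-blocks of the $\theta_i$ lie in $E$, so $\Phi(p_\varsigma,\Lambda_0,v_0)$ is affine in $\varsigma$. For some $\varsigma\in\{0,\frac12\}$,
$$|\Phi(p_1,\Lambda_0,v_0)|\le3\,|\Phi(p_\varsigma,\Lambda_0,v_0)|.$$

*(ii) Decrease $\Lambda$.* The values of $\Phi$ at $\Lambda=\Lambda_0-(\gamma-1)j\lambda/m$ form a power sum in $j$ with at most $I$ terms. Its bases are at least $1$ because $a_i\ge0$. Apply Lemma 6 with $J=m$ and $M=\lfloor m\tau/(4\lambda)\rfloor\le P$. This gives $h\in[\tau/4,\tau/4+\lambda]$ such that, with $\Lambda_*:=\Lambda_0-(\gamma-1)h$,
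$$|\Phi(p_\varsigma,\Lambda_0,v_0)|\le e^P\,|\Phi(p_\varsigma,\Lambda_*,v_0)|.$$

*(iii) Increase $v$.* By (F2), Lemma 6 applies to the values at $v=v_0e^{j\lambda/(10m)}$. Take $J=m$ and $M=\lfloor(10m/\lambda)\log(1+\lambda/v_0)\rfloor$. This gives $v_*$ with
$$v_0+\lambda\le v_*\le(v_0+\lambda)e^{\lambda/10}\le v_0+2\lambda$$
and
$$|\Phi(p_\varsigma,\Lambda_*,v_0)|\le e^P(1+\lambda/v_0)^P\,|\Phi(p_\varsigma,\Lambda_*,v_*)|.$$

We check that $(p_\varsigma,\Lambda_*,v_*)$ is deep. Since $q(x)=\Lambda_0+(\gamma-1)\|s\|^2$, formula (6) at $\ell=1$ reads
$$\alpha^2=h+\frac{1+H_t(p_\varsigma)-q(x)}{\gamma-1}.$$
By Lemma 5(b), the fraction has absolute value at most $\tau/16$. Hence $3\tau/16\le\alpha^2\le5\tau/16+\lambda$, and
$$\beta^2=(1-\varsigma^2)\tau-(\gamma-1)h-(v_*-v_0)-\alpha^2\ge\frac{3\tau}{16}-4\lambda\ge2\lambda.$$

We may therefore apply (8). Since $v_*/v_0\ge1+\lambda/v_0\ge1+\lambda/4$, for $N\ge P$ we obtain
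$$\begin{aligned}c_Nv_0^{N/2-1}\,|\bar\phi(p_1,v_0)|&\le e^PN^r(1+\lambda/v_0)^{P+1-N/2}\,\mathsf s(\phi)\\&\le e^PN^r(1+\lambda/4)^{-N/4}\,\mathsf s(\phi).\end{aligned}\tag{10}$$

**Step 4: Integration.** Return to the coordinates $(p,v)\in(-5,5)^{2m+1}$, and let $k\in\{t,T\}$. In the convex case, $\mathrm{vol}_k$ pushes forward to a restriction of $c_Nv^{N/2-1}\,dp\,dv$. In the manifold case, it pushes forward to $c_Nv^{N/2-1}\|\nabla\ell_k\|\,dp$ on the graph $v=1+H_k-\gamma\|s\|^2-\|y\|^2>0$, where $\|\nabla\ell_k\|\le9$.

Integrating (10) over the points of Step 3 thus costs a further factor $e^P$. Since $\lambda\ge1/P$, the resulting bound is at most $e^{-N/P}\sup|\varphi|\,\mathsf s(\phi)$ for $N\ge P$, after increasing the exponent in $P$. Both sides of the lemma are continuous under locally uniform limits of $\phi$. $\blacksquare$

### C.3 Proof of Lemma 4

Draw $U$ uniformly and independently of $g$, and fix the algorithm's random seed. We may assume it uses exactly $T-1$ rounds. Regard its outputs as the points submitted in round $T$.

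**A stronger oracle.** Define
$$Y_t(\phi):=\int\phi\,\big(1+e^{-\sqrt N}g\big)\,d\mathrm{vol}_t.$$
For a query with $\sigma>0$, let the oracle for $\mathcal X_t$ reveal $Y_t$ on the $2n+1$ functions
$$k_{z,\sigma},\qquad x_ik_{z,\sigma},\qquad\langle\xi,x\rangle x_ik_{z,\sigma}\qquad(1\le i\le n).$$
These values determine the denoiser and its Jacobian–vector product. They are defined for every $g$, and we set a reply to zero if its denominator vanishes. Let $\mathbb P_t$ be the law of the run with this oracle.

We have $\langle\xi,x\rangle=\lim_{h\to0}(e^{h\langle\xi,x\rangle}-1)/h$. So every linear combination of the requested functions is a locally uniform limit of functions (2) with $I\le2TQ\le m/8$. Their $\theta_i$ lie in the span of the submitted vectors $z$ and $\xi$.

Let $E_t$ be the span of $u_1,\dots,u_{t-1}$ and the $y$-blocks of all vectors submitted in rounds $1,\dots,t$. Let $\mathcal E_t$ be the event that $E_t$ is $t$-admissible.

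**Comparison with a truncation.** Fix $U$ and $t<T$. Run the first $t$ rounds, but halt before answering a round if the span of $u_1,\dots,u_{t-1}$ and all $y$-blocks submitted so far is not $t$-admissible. This procedure never halts early on $\mathcal E_t$. Its transcript therefore determines whether $\mathcal E_t\setminus\mathcal E_{t+1}$ occurs.

By Lemma 2, its projection queries have the same answers for $\mathcal X_T$ and $\mathcal X_t$. For $\phi$ in the span of its other requests, $Y_t(\phi)$ has standard deviation $e^{-\sqrt N}\mathsf s(\phi)$. Apply Lemma 3 with $\varphi=1$ and with $\varphi=g$, and use (4). The hypotheses of Lemma 7 then hold for $Y=Y_T$ and $Y'=Y_t$, with
$$\iota=e^{\sqrt N+P-N/P},\qquad D=TQ(2n+1).$$
For $N\ge P$, the two transcripts are within total variation distance $1/(100T)$. Averaging over $U$ gives
$$\mathbb P_T(\mathcal E_t\setminus\mathcal E_{t+1})\le\mathbb P_t(\mathcal E_{t+1}^c)+\frac1{100T}.$$

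**The next direction stays hidden.** Under $\mathbb P_t$, the space $E_{t+1}$ depends only on $u_1,\dots,u_t$ and $g$. Given these, each $u_j$ with $j>t$ is uniform on the unit sphere of $\{u_1,\dots,u_t\}^\perp$. Hence $\mathbb E\|\Pi_{E_{t+1}}u_j\|^2\le2TQ/(m-T)$. Markov's inequality and a union bound over $j$ give
$$\mathbb P_t(\mathcal E_{t+1}^c)\le\frac{128R^2T^2Q}{m-T}.$$
The same bound holds for $\mathbb P_T(\mathcal E_1^c)$, since $E_1$ is fixed by the seed. Summing over $t$ yields $\mathbb P_T(\mathcal E_T^c)\le0.03$.

**Conclusion.** On $\mathcal E_T$, the $y$-block of every output lies in $E_T$. Any $x\in\mathcal X_T$ within $\varepsilon_0$ of an output then satisfies
$$|u_T^\top y|\le\frac2{8R}+\varepsilon_0<\frac1R.$$
By Lemma 1, it is not $\varepsilon_0$-stationary.

By (4), the event $\|g\|_{C^2}\le\frac13e^{\sqrt N/2}$ has probability at least $1/2$ for $N\ge P$. On this event the density in (1) is positive, and its ratio is at most $1+e^{-\sqrt N/2}\le1+e^{-\sqrt n/3}$. Conditioning on the event raises the bound $0.03$ to at most $0.06$. Averaging over the seed gives a fixed pair $(U,g)$ with the required properties. $\blacksquare$

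## Appendix D. Complexity Analysis

### D.1 Proof of Theorems 1 and 2

Let $b:=L/(2\gamma)$ and $a:=\varepsilon/(b\varepsilon_0)$. Dilate the data law of Lemma 4 by $a$. Use $f=bq$ in the manifold case and $f=-bq$ in the convex case. The dilated denoiser is $z\mapsto a\,\widehat\pi_{\sigma/a}(z/a)$, so each query is simulated by one query to the original instance.

The stationarity measure is multiplied by $ab=\varepsilon/\varepsilon_0$. The tolerance $\varepsilon/L$ corresponds to distance $\varepsilon_0/(2\gamma)\le\varepsilon_0$ before dilation. By Lemma 4, any algorithm with fewer than $T$ rounds succeeds with probability at most $1/10$ on some instance.

For Theorem 2, take $\gamma=\min\{2,L/\mu\}$. The Hessian eigenvalues of $f$ are $L/\gamma\ge\mu$ and $L$. On $\mathcal X_T$ we have $|q-1|=|H_T|\le3\delta$. Moreover,
$$b\delta=\frac{\min\{L/2,\,L-\mu\}}{320C_1}\ge\frac{L-\mu}{640C_1}.$$
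So $f$ varies over the dilated support by at most
$$6\delta a^2b=\frac{24R^2\varepsilon^2}{b\delta}\le\frac{C_2T\varepsilon^2}{L-\mu},$$
with $C_2$ absolute. This is at most $\Delta$ for $T=\lfloor c(L-\mu)\Delta/\varepsilon^2\rfloor+1$ and $c\le1/(2C_2)$.

For Theorem 1, take $\gamma=2$, so that $\delta$ is an absolute constant. Since $0\le q\le2$ on $\mathcal X_T$, the variation is at most $2a^2b\le C_2T\varepsilon^2/L$, after enlarging $C_2$. Take $T=\lfloor cL\Delta/\varepsilon^2\rfloor+1$.

In both cases $T/(\gamma-1)=O(L\Delta/\varepsilon^2)$. Choosing $N=\lceil P\rceil$ gives the stated dimension. $\blacksquare$

### D.2 Proof of Theorem 3

First let $\sigma=0$ and put $d_k:=x^k-x^{k-1}$. Comparing the nearest point $x^k$ with the feasible point $x^{k-1}$ gives
$$\langle\nabla f(x^{k-1})-\xi_k,d_k\rangle\le-\frac{\|d_k\|^2}{2\eta}.$$
Since $\nabla^2f\preceq LI$, it follows that
$$f(x^{k-1})-f(x^k)\ge\frac{L-\mu}2\|d_k\|^2-\frac\varepsilon{10}\|d_k\|.$$
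If $(L-\mu)\|d_k\|>0.45\varepsilon$, the decrease exceeds $\varepsilon^2/(18(L-\mu))$. This cannot happen at every step, so the shortest step satisfies $(L-\mu)\|d_k\|\le0.45\varepsilon$.

The vector $\xi_k-\nabla f(x^{k-1})-d_k/\eta$ lies in $N_{\mathcal X}(x^k)$. For the shortest step,
$$\mathcal S(x^k)\le\big\|\nabla f(x^k)-\nabla f(x^{k-1})-d_k/\eta\big\|+\|\xi_k\|\le2(L-\mu)\|d_k\|+\frac\varepsilon{10}\le\varepsilon.$$

Now let $\sigma\downarrow0$. The distance to $\mathcal X$ is differentiable almost everywhere, so almost every point has a unique nearest point. This holds almost surely at every query of the run with $\sigma=0$.

At such a point $z$, we have $\widehat\pi_\sigma(z')\to\widehat\pi_0(z)$ as $(z',\sigma)\to(z,0)$. Indeed, every neighborhood of $\widehat\pi_0(z)$ has positive mass, and the rest of $\mathcal X$ is farther from $z$ by a positive margin.

By induction, the iterates converge almost surely to those of the run with $\sigma=0$. For all small $\sigma$, the selected index is that of a shortest step of the limiting run. The output is then within $\varepsilon/L$ of an $\varepsilon$-stationary point. $\blacksquare$

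## Appendix E. Auxiliaries

**Lemma 6 (Power sums with few sign changes).** *Let $1\le z_0<z_1<\cdots$ be a finite or infinite sequence. Let the real numbers $A_k$ change sign fewer than $J$ times, and suppose $S_j:=\sum_kA_kz_k^j$ converges absolutely for every $j\ge0$. Then, for every integer $M\ge0$,*
$$|S_0|\le2^{J(M+1)}\max_{M<j\le M+J}|S_j|.$$
*In particular, this holds for any sum of at most $J$ terms with bases at least $1$.*

*Proof.* Choose fewer than $J$ points $h_i\ge1$ separating the sign changes, and let $\mathsf p(z):=\prod_i(1-z/h_i)$. This polynomial has constant term $1$, and the absolute values of its coefficients sum to at most $2^{J-1}$. The numbers $A_k\mathsf p(z_k)$ have a common sign. Since $z_k\ge1$,
$$\Big|\sum_kA_k\mathsf p(z_k)\Big|\le\Big|\sum_kA_kz_k\mathsf p(z_k)\Big|\le2^{J-1}\max_{1\le j\le J}|S_j|.$$
The polynomial $1-\mathsf p$ has no constant term, so $|\sum_kA_k(1-\mathsf p(z_k))|$ satisfies the same bound. Adding the two proves the case $M=0$.

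Apply that case to the coefficients $A_kz_k^M$. It shows that $W_M:=\max_{M\le j<M+J}|S_j|$ satisfies $W_M\le2^JW_{M+1}$. Iterating proves the lemma. For the last assertion, merge equal bases. $\blacksquare$

**Lemma 7 (Adaptive Gaussian observations).** *Let $Y,Y'$ be Gaussian processes, each linear in its index $\phi$. A deterministic procedure adaptively observes at most $D$ values. Suppose that, whatever answers it receives, every $\phi$ in the span of its requests satisfies*
$$|\mathbb EY(\phi)-\mathbb EY'(\phi)|\le\iota\,\operatorname{sd}Y'(\phi),\qquad|\operatorname{sd}Y(\phi)-\operatorname{sd}Y'(\phi)|\le\iota\,\operatorname{sd}Y'(\phi),$$
*where $\iota\le1/2$. Then its transcripts under $Y$ and $Y'$ are within total variation distance $O(\sqrt{\iota D})$.*

*Proof.* A combination of requests with zero variance under $Y'$ has zero variance and the same mean under $Y$. We may therefore omit any request whose answer is determined by earlier ones. Apply Gram–Schmidt to the remaining requests in the covariance of $Y'$, and subtract the means under $Y'$ from the answers. Pad the transcript to length $D$ with independent standard Gaussians. These operations lose no information and preserve the hypotheses.

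Each request depends only on earlier answers. The conditional law of its answer is therefore the usual Gaussian conditional law for the realized requests. Multiplying the conditional densities shows that the transcript $Z$ is standard Gaussian in $\mathbb R^D$ under $Y'$.

Under $Y$, the density of the transcript at $Z$ is the $\mathcal N(b,\Sigma)$ density at $Z$, where $b$ and $\Sigma$ belong to the requests made along $Z$. By hypothesis, $\|b\|\le\iota$ and $(1-\iota)^2I\preceq\Sigma\preceq(1+\iota)^2I$. Consequently,
$$\mathrm{KL}(Y'\text{-transcript}\,\|\,Y\text{-transcript})\le D\log(1+\iota)+\frac12\,\mathbb E\Big[\frac{(\|Z\|+\iota)^2}{(1-\iota)^2}-\|Z\|^2\Big]=O(\iota D).$$
Pinsker's inequality completes the proof. $\blacksquare$
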